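\documentclass[final]{siamltex}

\usepackage{amssymb,amsmath}
\newcommand{\R}{{\mathbf R}}
\newcommand{\D}{{\cal D}}
\newcommand{\E}{{\mathbf E}\,}
\newcommand{\eps}{\varepsilon}
\def\Sh{\mathop{\rm Sh}\nolimits}
\def\tr{\mathop{\rm tr}\nolimits}
\def\diag{\mathop{\rm diag}\nolimits}

\begin{document}

\title{Fate of the shape of a reachable set:\\ stationary and quasi-periodic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the large-time behavior of reachable sets, taken modulo invertible linear maps, for controllable linear systems with bounded stationary ergodic (for instance, quasi-periodic) coefficients. For Hamiltonian systems with a monotone parameter, under a definiteness condition, we find the almost sure asymptotic shape for almost every value of the parameter. With one degree of freedom it is a square or a disc. Exceptional values do occur: if the spectrum of a stationary oscillator is nowhere dense and absolutely continuous, then almost surely there is no limit shape at a Baire generic point of the spectrum. There are also analytic quasi-periodic systems whose shapes accumulate at the shape of every zonoid of the given dimension.
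\end{abstract}

\begin{keywords}
Linear control system, reachable sets, limit shapes, quasi-periodic coefficients, Lyapunov exponents.
\end{keywords}

\begin{AMS}
93B03, 34H05, 37H15
\end{AMS}

\pagestyle{myheadings} \thispagestyle{plain}
\markboth{FATE OF THE SHAPE}{FATE OF THE SHAPE}

\section{Problem statement}
Let $\omega\mapsto\omega_t$ be a measurable, measure preserving, ergodic flow on a standard probability space $\Omega$. We deal with the control system
\begin{equation}\label{syst}
\dot x=A(\omega_t)x+B(\omega_t)u,\quad x\in\R^n,\quad u\in U\subset\R^m,
\end{equation}
where $A$ and $B$ are bounded measurable matrix functions, and $U=-U$ is a convex body. This covers time-invariant, periodic and stationary random coefficients. It also covers quasi-periodic ones: then $\Omega$ is a torus and $\omega_t=\omega+\nu t$, with rationally independent frequencies $\nu_i$. Let $\D(T)=\D(T,\omega)$ be the set of states reachable at time $T$ from $x(0)=0$. We ask what becomes of its shape, that is, its class modulo invertible linear maps, as $T\to\infty$.

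As $T\to0$, time dependence does no harm. Goncharova and Ovseevich \cite{birth} showed that a limit shape is born in every smooth system satisfying a Kalman type condition. For $T\to\infty$, Ovseevich \cite{ovs} found the limit shape in the time-invariant case, and Figurina and Ovseevich \cite{periodic} treated the periodic case. For impulsive controls in the same two cases, the limit shapes are parametrized by a torus or a torus bundle \cite{torus,impulse}. These results suggest that a quasi-periodic system should have an asymptotically quasi-periodic shape. However, they concern systems with a Floquet normal form, and a quasi-periodic system need not have one.

As an example, take $\ddot x+\lambda x=u$, $|u|\le1$. The limit shape is a square for $\lambda<0$ and a disc for $\lambda>0$. For $\lambda=0$ the shape is always the lens bounded by two parabolas. This lens is also the shape at birth for every $\lambda$.

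We will show that the alternative ``square or disc'' survives, almost surely and for almost every $\lambda$, when any bounded stationary ergodic function is added to $\lambda$. More generally, we find the asymptotic shape for almost every member of a monotone definite family of controllable Hamiltonian systems of any dimension (Theorem~\ref{main}). No smallness, smoothness or arithmetic condition is needed.

On the other hand, the expectation of asymptotic quasi-periodicity is false. It fails already for small analytic perturbations of the example with Diophantine frequencies, where the reachable set can return arbitrarily close to its birth shape infinitely often (Theorems~\ref{nolimit} and \ref{rebirth}). For general analytic quasi-periodic systems in the plane, the limit shapes can fill the entire space of shapes (Theorem~\ref{universal}).

\section{Shapes of reachable sets}
We use the language of \cite{ovs,birth}. All bodies are convex and symmetric about the origin. The shape $\Sh K$ of a body $K\subset\R^n$ is its orbit under ${\rm GL}(n)$. The shapes form a compact space $\mathbb S$ with the Banach--Mazur metric
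$$\rho(\Sh K_1,\Sh K_2)=\inf\{\log t:\ K_2\subset gK_1\subset tK_2,\ g\in{\rm GL}(n)\}.$$
For two curves in $\mathbb S$, the sign $\sim$ means that their distance tends to zero as $T\to\infty$. We call $K$ {\em rotary} if it is invariant under a one-parameter group $e^{tX}$ with $\det X\ne0$. The rotary bodies in the plane are the ellipses.

Let $\Phi(t,\omega)$ be the fundamental matrix of (\ref{syst}), and $\Psi=(\Phi^{\top})^{-1}$ that of the adjoint system. With $h_U$ the support function of $U$, put, for an interval $I$,
$$N_I(\omega,\xi)=\int_I h_U\big(B(\omega_t)^{\top}\Psi(t,\omega)\xi\big)\,dt .$$
Then $N_{[0,T]}$ is the support function of $\Phi(T)^{-1}\D(T)$, and
\begin{equation}\label{shift}
N_I(\omega_t,\Psi(t,\omega)\xi)=N_{I+t}(\omega,\xi).
\end{equation}
The system is {\em controllable} if almost surely $\D(T)$ is a body for some $T$, and hence for all larger $T$.

By the Oseledets theorem \cite{arnold}, there is a measurable $\Psi$-invariant splitting $\R^n=V^s(\omega)\oplus V^c(\omega)\oplus V^u(\omega)$ according to negative, zero and positive Lyapunov exponents. For a controllable system there are $\tau,c>0$ and a set $\Omega'$ of positive probability on which
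\begin{equation}\label{good}
\begin{array}{ll}
N_{[0,\tau]}(\omega,\xi)\ge c|\xi| &\mbox{for all }\xi,\\[2pt]
|\Psi(-t,\omega)\xi|\le c^{-1}e^{-ct}|\xi|\quad &\mbox{for }\xi\in V^u(\omega),\ t\ge0.
\end{array}
\end{equation}
Call $[t,t+\tau]$ a {\em good window} if $\omega_t\in\Omega'$. By the ergodic theorem, almost surely the number of disjoint good windows in $[aT,bT]$ grows linearly in $T$ whenever $a<b$.

In particular, $N_{[0,\infty)}$ is a norm on $V^s(\omega)$, and $N_{(-\infty,0]}$ is a norm on $V^u(\omega)$. They are the support functions of bodies $\D_+(\omega)$ and $\D_-(\omega)$ in the dual spaces, which describe the unstable and the stable modes of (\ref{syst}). The restriction of $N_{[0,T]}$ to $V^c(\omega)$ is the support function of a set $\D_0(T,\omega)$.

\section{Stationary case}
We say that the neutral part is {\em $L^p$-isometric} if the spaces $V^c(\omega)$ carry Euclidean norms $\|\cdot\|_\omega$, measurable in $\omega$ and preserved by $\Psi$, such that $|\xi|\le k(\omega)\|\xi\|_\omega$ with $\E k^p<\infty$. This holds trivially if no exponent is zero.

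\begin{theorem}\label{split}
Let system {\rm(\ref{syst})} be controllable.

{\rm(a)} The distance between $\Sh\D(T,\omega)$ and $\Sh\big(\D_+(\omega)\times\D_0(T,\omega)\times\D_-(\omega_T)\big)$ tends to zero in probability.

{\rm(b)} If the neutral part is $L^1$-isometric, there is a nonrandom body $K$ of dimension $\dim V^c$ such that almost surely
\begin{equation}\label{formula}
\Sh\D(T,\omega)\sim\Sh\big(\D_+(\omega)\times K\times\D_-(\omega_T)\big).
\end{equation}
\end{theorem}

Thus one factor remembers the initial environment, another follows the current one, and in case (b) the third is independent of both. The division into three parts follows the time-invariant theory \cite{ovs}.

\begin{proof}
Suppose that $[0,T]$ is cut into consecutive intervals $I_s,I_c,I_u$ such that $N_{I_a}\ge(1-\eta)N_{[0,T]}$ on $V^a$ for $a=s,c,u$. The triangle inequality on each interval gives, for $\xi_a\in V^a$,
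\begin{equation}\label{sep}
(1-2\eta)\sum_aN_{[0,T]}(\xi_a)\le N_{[0,T]}\Big(\sum_a\xi_a\Big)\le\sum_aN_{[0,T]}(\xi_a).
\end{equation}
The sum on the right is the support function of a product. We look for such intervals with $\eta>0$ arbitrarily small.

(a) Consider the invariant subspace of $V^c(\omega)$ on which $N_{[0,\infty)}$ is finite, with $N_{[0,\infty)}$ as its norm. By (\ref{shift}), the operator norm of $\Psi(t)$ on it is at most $1$ and tends to zero. So for some $t$ it is below $1/2$ with positive probability, and by the ergodic theorem it decays exponentially. By (\ref{good}), every vector of the subspace then decays exponentially along the left ends of good windows. Hence the subspace is zero. By monotonicity and compactness, $N_{[0,T]}\to\infty$ uniformly on the unit sphere of $V^c$. The same holds for $N_{[-T,0]}$.

Choose $\ell$ so that, with probability at least $1-\eta$,
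$$N_{[0,\ell]}\ge(1-\eta)N_{[0,\infty)}\mbox{ on }V^s,\qquad N_{[-\ell,0]}\ge(1-\eta)N_{(-\infty,0]}\mbox{ on }V^u.$$
For large $T$, with probability at least $1-\eta$,
$$N_{[0,\ell]}\le\tfrac\eta2N_{[0,T]}\quad\mbox{and}\quad N_{[-\ell,0]}\le\tfrac\eta2N_{[-T,0]}\quad\mbox{on }V^c.$$
Use the forward inequalities at $\omega$ and the backward ones at $\omega_T$. Then (\ref{shift}) and (\ref{sep}), with $I_c=[\ell,T-\ell]$, give (a).

(b) In measurable orthonormal frames, $\Psi$ acts on $V^c$ by orthogonal matrices $O(t,\omega)$. The flow $(\omega,v)\mapsto(\omega_t,O(t,\omega)v)$ preserves the product measure on $\Omega$ times the unit sphere. Hence almost surely the limit
$$\bar N(\omega,\xi)=\lim_{T\to\infty}T^{-1}N_{[0,T]}(\omega,\xi)$$
exists for almost every unit vector $\xi\in V^c(\omega)$. The Lipschitz constants in $\xi$ are $O(T^{-1}\int_0^Tk(\omega_t)dt)=O(1)$, so the convergence is uniform on the sphere.

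Shrinking $\Omega'$ and $c$, we may assume that $|\xi|\ge c\|\xi\|_\omega$ for $\omega\in\Omega'$. Each good window then contributes at least $c^2\|\xi\|_\omega$, so $\bar N$ is a norm. By (\ref{shift}) it is preserved by $\Psi$. The shape of the corresponding body is therefore invariant under the flow, and equals a constant $\Sh K$.

Take $I_c=[\eta T/3,(1-\eta/3)T]$. For large $T$ we have $N_{I_c}\ge(1-\eta)N_{[0,T]}$ on $V^c$ and $N_{I_s}\ge(1-\eta)N_{[0,\infty)}$ on $V^s$. There is also a good window $[t,t+\tau]$ inside $[(1-\eta/6)T,T]$. For $\xi\in V^u(\omega)$, (\ref{good}) gives
$$N_{(-\infty,(1-\eta/3)T]}(\xi)\le Ce^{-c\eta T/6}|\Psi(t)\xi|\le Cc^{-1}e^{-c\eta T/6}N_{I_u}(\xi).$$
Thus $N_{I_u}\ge(1-\eta)N_{(-\infty,T]}$ on $V^u$ for large $T$. Now (\ref{shift}) and (\ref{sep}) give (\ref{formula}).
\end{proof}

\section{Main result: Hamiltonian case}
Among all linear systems, zero exponents can be removed by adding a small multiple of the identity to $A$. Among conservative systems they can persist, as the oscillator shows. Let $n=2d$, let $J$ be the standard symplectic matrix, and consider the family
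\begin{equation}\label{ham}
\dot x=J\big(H(\omega_t)+\lambda\Gamma(\omega_t)\big)x+B(\omega_t)u,\quad u\in U,
\end{equation}
with bounded measurable symmetric $H$ and $\Gamma$. Let $\Phi_\lambda$ be its fundamental matrix. We assume that the family is {\em monotone and definite}:
\begin{quote}
$\Gamma\ge0$, and for each real $\lambda$ there are $\tau,c>0$ such that, for all $\omega$, every free solution $y(t)=\Phi_\lambda(t,\omega)y(0)$ satisfies
\begin{equation}\label{atk}
\int_0^\tau\big(\Gamma(\omega_t)y(t),y(t)\big)\,dt\ge c|y(0)|^2.
\end{equation}
\end{quote}
This is a uniform version of Atkinson's condition. It holds for mechanical systems $\ddot x+(\lambda-Q(\omega_t))x=B(\omega_t)u$ with bounded symmetric $Q$, where $\Gamma=\diag(I,0)$. It also holds if $H=0$ and $\Gamma$ is uniformly positive definite. In that case, changing $\lambda>0$ amounts to changing the speed of the flow on $\Omega$.

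\begin{theorem}\label{main}
Let the family {\rm(\ref{ham})} be monotone and definite. For Lebesgue almost every $\lambda$ at which the system is controllable, formula {\rm(\ref{formula})} holds almost surely, and the body $K$ is rotary (or a point, if no exponent is zero).
\end{theorem}

\begin{corollary}\label{plane}
If moreover $d=1$, then for almost every such $\lambda$ the shapes $\Sh\D(T)$ converge almost surely. The limit is the square if the top Lyapunov exponent is positive, and the disc if it is zero, whatever $B$ and $U$ are.
\end{corollary}

Indeed, in the first case $\D_\pm$ are segments, and in the second $K$ is a plane rotary body. Nothing more can be said about $K$ in general. If $K$ is rotary, then in suitable coordinates $X=J\Gamma$ with $\Gamma>0$, and the system $\dot x=\lambda J\Gamma x+u$, $u\in K$, has $\D(T)=TK$ for all $\lambda$.

Theorem~\ref{main} follows from Theorem~\ref{split}(b) and Lemmas~\ref{norm} and \ref{symmetry} below. Since $\Psi J=J\Phi_\lambda$, we identify a covector $Jy$ with $y$ and work with $\Phi_\lambda$ in place of $\Psi$.

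The first lemma belongs to Kotani theory. Its prototypes are in \cite{kotani,DS} for scalar Schr\"odinger equations and in \cite{AK} for monotone ${\rm SL}(2,\R)$ cocycles. Kotani and Simon \cite{KS} treated matrix Schr\"odinger equations with only some exponents equal to zero, and the use of partial sums of exponents comes from them. We give a direct proof for the family (\ref{ham}).

\begin{lemma}\label{norm}
For almost every $\lambda$, the neutral part of {\rm(\ref{ham})} is $L^2$-isometric.
\end{lemma}

\begin{proof}
{\em Step 1: complex parameters.} For complex $z$ the matrix $\Phi_z$ is complex symplectic, so its exponents are $\pm\gamma_i(z)$ with $\gamma_1\ge\dots\ge\gamma_d\ge0$. Put $L_i=\gamma_1+\dots+\gamma_i$ and $L_0=0$. Each $L_i$ is subharmonic, being the decreasing limit of $t^{-1}\E\log\|\wedge^i\Phi_z(t)\|$ along $t=1,2,4,\dots$

Let $\mu$ be the Riesz measure of $L_d$. Project its restriction to $|{\rm Im}\,z|<1$ onto the real axis and apply the Lebesgue differentiation theorem. This gives $\mu\{|z-\lambda|\le r\}=O(r)$ as $r\to0$, for almost every real $\lambda$. Fix such a $\lambda$, and let $2j>0$ be the number of its zero exponents.

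By Jensen's formula, the mean of $L_d$ over the circle $|z-\lambda|=r$ is $L_d(\lambda)+O(r)$. The mean of $L_{d-j}$ is at least $L_{d-j}(\lambda)=L_d(\lambda)$. So the nonnegative function $f=L_d-L_{d-j}$ has mean $O(r)$, and there are points $z_k$ with
\begin{equation}\label{zk}
|z_k-\lambda|=2^{-k},\qquad\eps_k={\rm Im}\,z_k\ge2^{-k-1},\qquad f(z_k)\le C\eps_k.
\end{equation}

{\em Step 2: almost invariant forms.} Let $z=z_k$ and $\eps=\eps_k$, with $k$ so large that (\ref{atk}) holds for complex solutions at $z$ with the constant $c/2$. The Hermitian form $\kappa(y)=-iy^*Jy$ has signature $(d,d)$, and $|\kappa(y)|\le|y|^2$. Along solutions,
$$\frac{d}{dt}\kappa(y)=-2\eps\,y^*\Gamma y,\qquad\mbox{so that}\qquad\kappa(y(\tau))\le\kappa(y(0))-\eps c|y(0)|^2.$$
All solutions with $\kappa<0$ therefore grow exponentially, and $\gamma_d(z)>0$. On decaying solutions, $\eps c|y|^2\le\kappa(y)\le|y|^2$.

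Take the sum of the Oseledets subspaces with exponents in $[-f(z),0)$. Its complex dimension is between $j$ and $d$. Let the columns of $W(\omega)$ be a $\kappa$-orthonormal basis of it, and put $\Pi=WW^*$. Write $\Phi_z(t)W(\omega)=W(\omega_t)X(t)$. The Gram matrix $X^*X$ starts at $I$ and has derivative $-2\eps X^*(W^*\Gamma W)(\omega_t)X$. Hence, for $t\ge0$, its eigenvalues lie between $1$ and its determinant
$$\beta(t)=\exp\Big(-2\eps\int_0^t\tr(\Gamma\Pi)(\omega_s)\,ds\Big).$$
Consequently
\begin{equation}\label{almost}
\beta(t)\,\Pi(\omega_t)\le\Phi_z(t)\Pi(\omega)\Phi_z(t)^*\le\Pi(\omega_t).
\end{equation}

The limit of $(2t)^{-1}\log\beta(t)$ is the sum of the exponents of our subspace, which is at least $-d\cdot f(z)$. By the ergodic theorem and (\ref{zk}), $\E\tr(\Gamma\Pi)\le Cd$. By (\ref{atk}) and (\ref{almost}),
$$\frac c2\tr\Pi(\omega)\le\int_0^\tau\tr(\Gamma\Pi)(\omega_t)\,dt.$$
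So the real matrices $P_k=\Pi+\overline\Pi\ge0$ are bounded in $L^1(\Omega)$, uniformly in $k$.

{\em Step 3: a rank bound that survives averaging.} The form $y_1^\top Jy_2$ is constant along solutions, so it vanishes on decaying ones. Therefore $\widetilde W=(W,\overline W)$ satisfies
$$-i\widetilde W^*J\widetilde W=\diag(I,-I),\qquad\widetilde W\widetilde W^*=P_k.$$
It follows that $|v|\le\|\widetilde W\|\,|\widetilde Wv|$ for all $v$. Hence $P_k$ has at least $2j$ eigenvalues not less than $1/\tr P_k$.

Let $s(P)$ be the sum of the $2d-2j+1$ smallest eigenvalues of $P$. This function is concave, and $1/\tr P$ is convex. Thus all $P_k(\omega)$ lie in the closed convex set $\{P\ge0:\ s(P)\tr P\ge1\}$, whose members have rank at least $2j$.

{\em Step 4: the limit.} By the theorem of Koml\'os \cite{komlos}, a sequence bounded in $L^1$ has a subsequence whose Ces\`aro means converge almost surely to an integrable limit. Let $P$ be such a limit for $P_k$. By Step 3 its rank is at least $2j$.

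Fix $t\ge0$. Since $\sum_k\E|\log\beta_k(t)|\le2Cdt\sum_k\eps_k<\infty$, we have $\beta_k(t)\to1$ almost surely. Also $\Phi_{z_k}(t)\to\Phi_\lambda(t)$. By (\ref{almost}), almost surely
$$\|\Phi_\lambda(t)P_k(\omega)\Phi_\lambda(t)^\top-P_k(\omega_t)\|\le o(1)\big(\tr P_k(\omega)+\tr P_k(\omega_t)\big).$$
Taking Ces\`aro means, we obtain $\Phi_\lambda(t)P(\omega)\Phi_\lambda(t)^\top=P(\omega_t)$ almost surely. This extends to each negative $t$. It holds for all $t$ at once after $P(\omega)$ is replaced by the essential value in $t$ of $\Phi_\lambda(t)^{-1}P(\omega_t)(\Phi_\lambda(t)^{\top})^{-1}$.

So the range of $P$ is invariant, and the norm $\|y\|_\omega^2=(P^{-1}y,y)$ on it is preserved. By recurrence, its nonzero vectors have exponent zero in both time directions. By dimension, it equals $V^c$. Finally, $|y|^2\le\tr P\cdot\|y\|_\omega^2$.
\end{proof}

To obtain the symmetry of $K$ we need a linear form of the classical averaging principle.

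\begin{lemma}\label{aver}
Let matrix functions $G_k$ be bounded in $L^1[0,a]$, let $G\in L^1[0,a]$, and let $\int_0^s(G_k-G)\to0$ uniformly in $s$. If continuous functions $Z_k$ satisfy $Z_k(s)=I+\int_0^sG_kZ_k+o(1)$ uniformly, then they converge uniformly to the solution of $Z'=GZ$, $Z(0)=I$.
\end{lemma}

\begin{proof}
By Gronwall's inequality we may drop the term $o(1)$. Then the $Z_k$ and their variations are uniformly bounded. Integration by parts gives $\int_0^s(G_k-G)Z_k\to0$ uniformly, and Gronwall's inequality applies again.
\end{proof}

\begin{lemma}\label{symmetry}
Consider the values of $\lambda$ at which {\rm(\ref{ham})} is controllable and has a nonzero $L^2$-isometric neutral part. For all but countably many of them, $K$ is rotary.
\end{lemma}

The idea is that changing $\lambda$ by $a/T$ turns the neutral solutions through a finite angle in time $T$, but hardly changes the limit norm. Perturbations of this size were used by Avila, Last and Simon \cite{ALS} to study zeros of orthogonal polynomials.

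\begin{proof}
Fix the dimension $2j$ of $V^c$. For each $\lambda$ in question, choose a measurable orthonormal frame of $V^c$. It is a $2d\times2j$ matrix $F_\lambda\in L^2(\Omega)$, and
$$Y_\lambda(t):=\Phi_\lambda(t)F_\lambda(\omega)=F_\lambda(\omega_t)O_\lambda(t)$$
with orthogonal $O_\lambda$. Put $n_\lambda(\omega,v)=\bar N(\omega,F_\lambda(\omega)v)$, so that
\begin{equation}\label{inv}
n_\lambda(\omega_t,O_\lambda(t)v)=n_\lambda(\omega,v).
\end{equation}
The triples $(\lambda,F_\lambda,n_\lambda)$ lie in the separable space $\R\times L^2(\Omega)\times L^1(\Omega;C(S^{2j-1}))$. Hence only countably many of them are isolated in the set of all triples.

Let $(\lambda,F,n)$ be a limit of other triples $(\lambda+\delta_k,F_k,n_k)$. We may assume that the $\delta_k$ have one sign. Fix $a$ of that sign, and put $T_k=a/\delta_k$ and $R_k=O^{-1}O_k$. By (\ref{inv}), for $|v|=1$,
\begin{equation}\label{close}
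|n(\omega,R_k(T_k)v)-n(\omega,v)|\le\|n-n_k\|_C(\omega_{T_k})+\|n-n_k\|_C(\omega).
\end{equation}
The right-hand side tends to zero in $L^1(\Omega)$. It remains to find the limit of $R_k(T_k)$.

The skew matrix $S=Y^\top JY$ does not depend on $t$. It is invertible, because $V^c$ is symplectically orthogonal to $V^s\oplus V^u$. The norm $\|S^{-1}\|$ is invariant under the flow, hence constant. Put $G=Y^\top\Gamma Y$. Exactly as for $\bar N$, the time average $M$ of $G$ exists almost surely, and it is positive definite by (\ref{atk}).

Write $Y_k=YR_k+\Delta_k$, where $\|\Delta_k(t)\|=\|F_k-F\|(\omega_t)$. Integrating the identity $(Y^\top JY_k)\dot{}=-\delta_kY^\top\Gamma Y_k$, we get $R_k=Z_k+e_k$ with
$$Z_k(t)=I-\delta_k\int_0^tS^{-1}GR_k\,ds,\qquad Se_k(t)=-Y^\top J\Delta_k\Big|_0^t-\delta_k\int_0^tY^\top\Gamma\Delta_k\,ds.$$
By the Cauchy--Schwarz inequality, $\sup_{t\le T_k}\E\|e_k(t)\|\to0$. So, along a subsequence, $e_k(T_k)$ and $T_k^{-1}\int_0^{T_k}\|e_k\|$ tend to zero almost surely.

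Since $R_k$ is orthogonal and $\|G(t)\|\le C\|F(\omega_t)\|^2$, the ergodic theorem shows that $\sup_{t\le T_k}\|e_k(t)\|$ is almost surely bounded in $k$. For every $\ell>0$,
$$\frac1{T_k}\int_0^{T_k}\|Ge_k\|\le\frac{C\ell^2}{T_k}\int_0^{T_k}\|e_k\|+\frac{C\sup\|e_k\|}{T_k}\int_0^{T_k}\big(\|F\|^2\mathbf 1_{\|F\|>\ell}\big)(\omega_t)\,dt.$$
Letting $k\to\infty$ and then $\ell\to\infty$, we see that the left-hand side tends to zero. Thus $Z_k=I-\delta_k\int_0^tS^{-1}GZ_k+o(1)$ uniformly on $[0,T_k]$. Lemma~\ref{aver}, in the time $t/T_k$, gives $R_k(T_k)\to\exp(-aS^{-1}M)$.

By (\ref{close}), $n(\omega,\cdot)$ is almost surely invariant under $\exp(-aS^{-1}M)$ for all rational $a$ of one sign, and hence for all real $a$. The generator is invertible, and the dual group preserves the body with support function $n(\omega,\cdot)$.
\end{proof}

Theorem~\ref{main} is proved. When all exponents vanish, the proof also gives the asymptotics of the minimum time. The states that can be brought to rest in time $T$ form a body with support function $(1+o(1))T\bar N$. So the minimum time from a large state $x$ is asymptotic to the norm of $x$ dual to $\bar N$. In the disc case of Corollary~\ref{plane}, this is the square root of a quadratic first integral of the free motion.

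\section{Exceptional parameters: Cantor spectrum}
Consider the oscillator
\begin{equation}\label{hill}
\ddot x+\big(\lambda-q(\omega_t)\big)x=u,\qquad|u|\le1,
\end{equation}
with bounded $q$. It is controllable for every $\lambda$. If the components of $b(t)\in\R^2$ are independent free solutions, then $\D(T)$ has the shape of the body $Z(T)$ with support function $\int_0^T|(\xi,b(t))|\,dt$.

We recall standard facts, see \cite{PF,JM,kotani}. The spectrum $\Sigma$ of $-d^2/dt^2+q(\omega_t)$ on the line and its absolutely continuous part $\Sigma_{ac}$ are almost surely nonrandom. The rotation number of the free equation is continuous and monotone in $\lambda$, and $\Sigma$ is the set of its points of growth. In particular, $\Sigma$ has no isolated points. The set where the Lyapunov exponent vanishes lies in $\Sigma$, and its essential closure is $\Sigma_{ac}$.

\begin{theorem}\label{nolimit}
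Let $I$ be an open interval such that $\Sigma\cap I$ is nonempty, nowhere dense and contained in $\Sigma_{ac}$. For almost every $\omega$ there is a residual set of $\lambda\in\Sigma\cap I$ for which $\Sh\D(T)$ is not asymptotic to any Bohr almost periodic curve in $\mathbb S$. In particular, it has no limit.
\end{theorem}

The proof rests on two lemmas about endpoints of spectral gaps. Write a free solution with parameter $\lambda+\delta$ as $y=(v,b)$, $\dot y=(v,\dot b)$, where $b$ belongs to $\lambda$ and has Wronskian $w=b\wedge\dot b$. Let $\theta$ be the polar angle of $v$, let $e_\theta=v/|v|$, and let $\perp$ denote rotation by $\pi/2$. Variation of constants gives
\begin{equation}\label{var}
\dot v=-\frac\delta w\,(v,b)\,b^\perp,\qquad\dot\theta=-\frac\delta w\,(e_\theta,b)^2.
\end{equation}
Thus $v$ turns monotonically.

\begin{lemma}\label{turn}
If $\lambda$ is an endpoint of a gap containing $\lambda+\delta$, then almost surely, for all choices of $b$ and $y\ne0$, the variation of $\theta$ on $[0,\infty)$ is at most $2\pi$.
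\end{lemma}

\begin{proof}
An invertible linear map acts on polar angles monotonically and respects shifts by $\pi$. Hence, up to sign and a bounded error, $\theta$ is the difference of the Pr\"ufer angles at $\lambda+\delta$ and $\lambda$. The two rotation numbers agree, so $\theta(t)=o(t)$.

Consider the event that some $v$ turns by more than $2\pi$ on $[0,\ell]$. For the same reason it does not depend on the basis $b$, and it forces every $v$ to turn by more than $\pi$. If it had positive probability, the ergodic theorem and monotonicity would make $|\theta|$ grow linearly.
\end{proof}

\begin{lemma}\label{edge}
There is an absolute constant $c_0>0$ such that, at every endpoint of a gap, almost surely $\limsup_{T\to\infty}\rho(\Sh\D(T),\mbox{\rm disc})>c_0$.
\end{lemma}

\begin{proof}
Take $w=1$. Since $q$ is bounded, $b(s)\wedge b(t)=(t-s)(1+O(|t-s|^2))$ uniformly for $|t-s|\le1$. So each unit time interval contributes to $Z(T)$ a Minkowski summand whose area is bounded below. By the Brunn--Minkowski inequality, the area of $Z(T)$ is at least $cT^2$ for $T\ge1$, with $c>0$ independent of the basis.

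Suppose that no such $c_0$ exists. Then for each $k$ there are a realization of a potential, a parameter $\lambda$ and $\delta\ne0$ such that the conclusion of Lemma~\ref{turn} holds and the shape is eventually within $1/k$ of the disc. Take $T$ large. Choose $b$ with $w=1$, and $R>0$, so that $Z(T)/R$ is within $O(1/k)$ of the unit disc.

Define $T'$ by $\int_T^{T'}|b|\,dt=R$. For large $k$ the body $Z(T')$ lies in the disc of radius $3R$, so the area bound gives $R\ge c'T'$. By (\ref{var}) and Lemma~\ref{turn},
$$\frac1R\int_T^{T'}|(e_\theta,b)|\,dt\le\frac1R\Big(\frac{2\pi T'}{|\delta|}\Big)^{1/2}<\frac1k,$$
provided $T$ was taken large enough. Parametrize $[T,T']$ by $s=R^{-1}\int_T^t|b|\in[0,1]$. Then the support function of $Z(t)/R$ is
\begin{equation}\label{hs}
h_s(\xi)=|\xi|+\int_0^s|(\xi,e_\theta^\perp)|\,ds'
\end{equation}
up to an error $O(|\xi|/k)$.

The angles $\theta$ are monotone, with variation at most $2\pi$. By Helly's theorem we may pass to a limit as $k\to\infty$. We obtain a bounded monotone $\theta$ for which every $h_s$ in (\ref{hs}) is the support function of an ellipse. Then all $h_s^2$ are quadratic forms, and so is their right derivative at $s=0$. But this derivative is $2|\xi|\,|(\xi,e^\perp_{\theta(0+)})|$, which is not smooth.
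\end{proof}

{\em Proof of Theorem~\ref{nolimit}.} Let ${\cal A}_k$ be the set of $\lambda\in\Sigma\cap I$ for which, for some $T>k$, the shape stays at distance less than $1/k$ from the disc throughout $[T,2T]$. Let ${\cal B}_k$ be the set for which this distance exceeds $c_0$ at some $T>k$. Both sets are relatively open.

By Corollary~\ref{plane}, there is a countable dense subset of $\Sigma\cap I$ that almost surely lies in all ${\cal A}_k$. The endpoints of gaps form another countable dense subset, which almost surely lies in all ${\cal B}_k$ by Lemma~\ref{edge}. So $\bigcap_k({\cal A}_k\cap{\cal B}_k)$ is residual.

For $\lambda$ in this set, an almost periodic curve asymptotic to $\Sh\D(T)$ would be arbitrarily close to the disc on arbitrarily long intervals. It would then be identically the disc, which contradicts $\lambda\in\bigcap_k{\cal B}_k$. \hfill$\Box$

\medskip
Now let $\Omega$ be a torus, and let $\nu$ be Diophantine: $|(l,\nu)|\ge c|l|^{-C}$ for all nonzero integer vectors $l$. Let $q$ be real analytic in a fixed complex strip. Eliasson \cite{eliasson} proved the following for $q$ sufficiently small in that strip. The spectrum is purely absolutely continuous. If there are at least two frequencies, it is nowhere dense for a Baire generic such $q$. At every endpoint of a gap, the free equation has a fundamental matrix $Y(t)e^{tA_0}$, where $Y^{\pm1}$ are quasi-periodic and $A_0$ is real and traceless.

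So Theorem~\ref{nolimit} applies to a generic small $q$. Here we can say more. Let ${\cal O}(s)$ be the reachable set of $\ddot x+x=u$, $|u|\le1$, at time $s$.

\begin{theorem}\label{rebirth}
Let $\nu$ be Diophantine, let $q$ be analytic and small as above, and let $\Sigma$ be nowhere dense. For every $\omega$ there is a residual set of $\lambda\in\Sigma$ with the following property. For some sequence $T_k\to\infty$,
$$\Sh\D(sT_k)\to\Sh{\cal O}(s)$$
uniformly for $s$ in compact subsets of $(0,\infty)$.
\end{theorem}

This means that the reachable set replays, infinitely often and ever more slowly, the whole life of the reachable set of the harmonic oscillator. Its limit shapes include the disc $\Sh{\cal O}(\pi)$ and the parabolic lens $\lim_{s\to0}\Sh{\cal O}(s)$, which is its own birth shape in the sense of \cite{birth}. The proof uses averaging at the endpoint of a gap, a device of Moser and P\"oschel \cite{MP}.

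\begin{proof}
Let $\lambda$ be an endpoint of a gap. By continuity, Lemma~\ref{turn} now holds for every $\omega$. The matrix $A_0$ is not hyperbolic, since $\lambda\in\Sigma$. If it were elliptic or zero, $b$ would be quasi-periodic. As $\theta$ has a limit, $(e_\theta,b)^2$ would then have a positive mean, contrary to (\ref{var}) and Lemma~\ref{turn}. Hence $A_0$ is nonzero and nilpotent. So there are solutions $p_1$ and $p_2+tp_1$, with quasi-periodic $p_i$ and Wronskian $w\neq0$.

Put $\eps=|\delta|^{1/2}$ and $s=\eps t$, and use the basis
$$b=(p_1,\ \eps p_2+\eps tp_1)=p_1(t)\,(1,s)+O(\eps),$$
whose Wronskian is $\eps w$. Let $\delta\to0$ from one side. By Lemma~\ref{aver}, solutions of (\ref{var}) converge, uniformly for bounded $s$, to those of
$$v'=-\chi\,(v_1+sv_2)\,(-s,1),\qquad\chi={\rm sign}(\delta)\,\langle p_1^2\rangle/w\ne0.$$
Here $\langle\cdot\rangle$ is the time average. The function $g=v_1+sv_2$ satisfies $g'=v_2$ and $g''=-\chi g$. If $\chi>0$, then $v$ turns without bound. By Lemma~\ref{turn}, $\chi<0$ on the side of the gap, and so $\chi>0$ on the other side.

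The solutions at $\lambda+\delta$ are $y(t)=p_1(t)g(\eps t)+o(1)$. Therefore
$$\eps\int_0^{s/\eps}|y|\,dt\to\langle|p_1|\rangle\int_0^s|g|\,ds',$$
uniformly for bounded $s$ and $v(0)$. For $\chi>0$, the right-hand side is, as a function of $v(0)$, the support function of a linear image of ${\cal O}(s\sqrt\chi)$.

Consider the set of parameters in $\Sigma$ for which there is $T>k$ with
$$\rho(\Sh\D(sT),\Sh{\cal O}(s))<1/k\quad\mbox{for all }s\in[1/k,k].$$
It is relatively open. Since $\Sigma$ has no isolated points, it contains points arbitrarily close to each endpoint of a gap, so it is dense. Intersect these sets over $k$.
\end{proof}

\section{General quasi-periodic case}
For a scalar control, all reachable sets are zonoids, that is, limits of finite sums of segments. So every limit shape is the shape of a zonoid. Analyticity and quasi-periodicity impose no further restriction.

\begin{theorem}\label{universal}
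For each $n\ge2$ there are an irrational $\alpha$ and a real analytic $f:\R^2/{\mathbf Z}^2\to\R^{n-1}$ such that, for every $\omega$, the shapes of the reachable sets of
$$\dot x_0=u,\qquad\dot x=f(\omega+\nu t)\,x_0,\qquad\nu=(1,\alpha),\quad|u|\le1,$$
accumulate as $T\to\infty$ at the shape of every $n$-dimensional zonoid. For $n=2$ they accumulate at every point of $\mathbb S$.
\end{theorem}

In particular, the hypothesis of Theorem~\ref{split}(b) cannot be omitted. The proof approximates by periodic flows, in the spirit of Anosov and Katok \cite{AnK}.

\begin{proof}
Up to a linear map, the support function of $\D(T)$ is
$$\int_0^T|\xi_0+(\xi,S(t))|\,dt,\qquad S(t)=\int_0^tf(\omega+\nu t')\,dt'.$$
For a $1$-periodic function $g$ with values in $\R^{n-1}$, let $K_g$ have the support function $\int_0^1|\xi_0+(\xi,g(s))|\,ds$. Every finite sum of nonzero segments $[-a_i,a_i]$ is linearly equivalent to some $K_g$ with a step function $g$: one makes the first coordinates of the $a_i$ positive, with sum one. So there are trigonometric polynomials $g_i$ for which the $K_{g_i}$ are bodies whose shapes are dense among the shapes of zonoids.

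Let ${\cal F}$ be the Banach space of functions $f$ with zero mean and $\sum_l|\hat f_l|e^{|l|}<\infty$. Let ${\cal U}_{ik}\subset\R\times{\cal F}$ consist of the pairs $(\alpha,f)$ for which there is $T>k$ such that, for all $\omega$, $\D(T,\omega)$ is a body with $\rho(\Sh\D(T,\omega),\Sh K_{g_i})<1/k$. This set is open. By Baire's theorem, it suffices to show that it is dense, since the pairs with rational $\alpha$ form a meager set.

Start with a trigonometric polynomial $f\in{\cal F}$ and a rational $p/r$ such that $l_1+l_2p/r\ne0$ for all harmonics $l$ of $f$. Such pairs are dense. For $\alpha$ near $p/r$, the integral $S$ of $f$ is bounded uniformly in $t$, $\omega$ and $\alpha$. Fix a small $\eta>0$, and set
$$\tilde f(\varphi_1,\varphi_2)=f(\varphi_1,\varphi_2)+\eta\,g_i'(r\varphi_2-p\varphi_1),\qquad\alpha=(p+\eps)/r.$$
The integral of $\tilde f$ is
$$\tilde S(t)=\frac\eta\eps\big(g_i(s_0+\eps t)-g_i(s_0)\big)+O(1),$$
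where $s_0$ depends on $\omega$. Take $T=1/\eps$. After a linear change of $(\xi_0,\xi)$, the support function becomes that of $K_{g_i}$, with an error $O(\eps|\xi|)$ uniform in $\omega$. Hence $(\alpha,\tilde f)\in{\cal U}_{ik}$ for small $\eps>0$.

The last assertion holds because every symmetric convex body in the plane is a zonoid.
\end{proof}

\end{document}
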